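\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\KL{\operatorname{KL}}
\def\lmax{\lambda_{\max}}
\def\lmin{\lambda_{\min}}
\def\lbar{\overline\lambda}

\title{Replicating Ahead of Losses in Distributed Content Delivery Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far adaptive replication can reduce losses in a content delivery network that sends each request to a random idle server holding the content. At load $\rho<1$, with room for $D$ replicas per content, Leconte, Lelarge and Massouli\'e predict an optimized loss rate $\rho^{(1+o(1))D}$, which is also the target of their adaptive schemes. We assume that popularities are bounded above and below, that a copy takes a time $\tau$, that each server updates one slot at a time, and that copying neither counts as a loss nor makes a server busy. For large systems and then large storage, we construct a scheme with loss rate $e^{-(I_\tau+o(1))D}$, where $I_\tau>\ln(1/\rho)$ is explicit. When popularities are equal, no scheme has a better exponent. When they are unequal, no scheme that spreads the demand evenly over the servers has a better one. In both cases, the gain disappears if copies are charged as losses.
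\end{abstract}

\section{Introduction}

An edge-assisted content delivery network (CDN) relieves its data center with many small servers, each of which holds a few contents and serves one request at a time. A request is lost, that is, passed to the data center, when all the servers holding its content are busy. Leconte, Lelarge and Massouli\'e \cite{LLM14} analyzed this system under the rule that picks an idle holder uniformly at random. At load $\rho$, with $D$ replicas per content on average, their mean-field approximation gives the optimized random placement a loss rate of $\rho^{(1+o(1))D}$. They then designed adaptive schemes that aim at this static replication. The fastest of these react to \emph{virtual losses}, which are generated from the current number of available replicas of a content, and the resulting copies can be made inside the edge.

In this paper, we ask whether the static replication is the right target. The number of available replicas also forecasts the next shortage, and a copy ordered early enough can prevent it. How much can be gained depends on the time $\tau$ that a copy takes, in units of the mean service time. We show that the relevant exponent is
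\begin{equation}\label{eq:I}
I_\tau=\ln\frac1\rho+\KL(1-\rho\,\|\,\alpha_\tau),\qquad \alpha_\tau=(1-\rho)\left(1-e^{-\tau/(1-\rho)}\right),
\end{equation}
where $\KL(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. A content normally has a fraction $1-\rho$ of its replicas available. A content that will run out in $\tau$ time units typically has a fraction $\alpha_\tau$. The gain is the divergence between these two situations.

We prove three results, for large storage and for popularities in a fixed interval $[\lmin,\lmax]\subset(0,\infty)$ with mean $\lbar$. First, if each server updates one slot at a time, no scheme has an exponent above $(\lmax/\lbar)I_\tau$, whatever its placement and whatever it knows about the past. The bound is $I_\tau$ for schemes that spread the demand evenly, as the random placements of \cite{LLM14} do (Theorem~\ref{th:lower}). Second, the same bounds hold with $\ln(1/\rho)$ in place of $I_\tau$ if copies are added to losses (Theorem~\ref{th:charged}). Third, if copying does not make servers busy, a threshold scheme comes arbitrarily close to $I_\tau$ in large systems. It ignores the popularities and copies at an exponentially small rate (Theorem~\ref{th:upper}). Thus $I_\tau$ is the optimal exponent for equal popularities, and the best one that can be guaranteed for all bounded popularities.

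For example, let $\tau=0.05$, which corresponds to a download link twenty times faster than the upload link. The exponent rises from $0.105$ to $0.140$ at load $0.9$, and from $0.69$ to $1.55$ at load $0.5$. As $\tau\to0$, we have $I_\tau\sim(1-\rho)\ln(1/\tau)$. As $\tau\to\infty$, the gain is equivalent to $\frac{1-\rho}{2\rho}e^{-2\tau/(1-\rho)}$; at $\rho=0.9$ and $\tau=1$ it is below $10^{-9}$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. The lower bounds are in Section~\ref{sec:lower}, and the scheme is in Section~\ref{sec:upper}.

\section{Related Work}\label{sec:related}

The closest work is \cite{LLM14}. We take from it the model, the picture of servers as nearly independent, and the idea of triggering copies from the number of available replicas. Its analysis is heuristic, and it separates timescales so that the placement is frozen while servers change state. We prove the decoupling that we need, and our gain comes from changing the placement on the timescale of a single shortage.

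Static placement under maximum matching, which may move ongoing requests, is studied in \cite{TM11,LLM12}. Mukhopadhyay, Hegde and Lelarge \cite{MHL18} prove that random matching with suitable static placements is optimal in the fluid limit, for a fixed catalog. That limit does not describe exponentially small loss rates.

Moharir, Ghaderi, Sanghavi and Shakkottai \cite{MGSS14} show that adaptive placement outperforms learning followed by static placement, for Zipf popularities and constant storage. Their MYOPIC policy copies a content as soon as it has no idle holder, and they distinguish cheap fetches inside the edge from expensive fetches from the back end. Acting on instantaneous availability is therefore not new. Their copies take no time, however, so no forecast is needed. Setup delays are studied at the fluid scale in \cite{MDBL17}, without content constraints. Lower bounds for queueing systems on sparse but fixed compatibility graphs are given in \cite{GF25}. We know of no earlier result giving the loss exponent of adaptive replication with a copying delay.

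Our tools include the standard couplings of particle systems \cite{Liggett} and the correlation inequality of Harris \cite{Harris}. The divergences in our results are the Stein and Hoeffding exponents for testing between two Bernoulli laws \cite[Ch.~11]{CT}.

\section{Edge-Assisted CDN Model with Copying Delay}\label{sec:model}

There are $m$ servers and $n$ contents. A server holds at most $d$ contents, and $D=md/n$. Requests for content $c$ arrive as independent Poisson processes of rates $\lambda_c\in[\lmin,\lmax]$, with mean $\lbar$. Service times are independent exponential variables of mean $1$. The load is $\rho=n\lbar/m<1$, so that $D=d\lbar/\rho$. We put $\theta=\rho/(1-\rho)$.

Let $N_t(c)$ be the set of servers with a usable replica of $c$ at time $t$. For a fixed placement we write $N(c)$ and $D_c=|N(c)|$, and $c\in s$ means $s\in N(c)$. Let $Y_s=1$ if server $s$ is idle and $Y_s=0$ if it is busy, and let $Y(U)=\sum_{s\in U}Y_s$. A request for $c$ goes to a uniform idle server of $N_t(c)$, and is lost if there is none. An idle server $s$ is thus taken at rate
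\[
\sum_{c:\,s\in N_t(c)}\frac{\lambda_c}{Y(N_t(c))}.
\]

A \emph{scheme} chooses an initial placement, and then orders copies and deletes replicas. It may use the popularities, the whole past and its own randomness. It obeys two rules:
\begin{itemize}
\item[(R1)] a copy ordered at time $t$ becomes usable at time $t+\tau$, and replicas appear in no other way;
\item[(R2)] on each server, any two orders are at least $\tau$ apart, and so are any two deletions.
\end{itemize}
Rule (R2) holds if a server downloads one content at a time and, as in \cite{LLM14}, evicts only to make room for it. Copying is background traffic: it makes no server busy. A deletion does not interrupt a service.

The loss rate $\gamma$ is the upper limit, as $t\to\infty$, of the expected number of losses in $[0,t]$ divided by $nt$. The copy rate $\kappa$ is defined in the same way from the number of orders.

Fix a constant $b>1$. A placement is \emph{balanced} if $D/b\le D_c\le bD$ for all $c$ and
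\begin{equation}\label{eq:balanced}
\frac1m\sum_s\Big|\sum_{c\in s}\frac{\lambda_c}{D_c}-\rho\Big|\le d^{-1/3}.
\end{equation}
A scheme is balanced if, at every sufficiently large time, its placement is balanced with probability at least $1/2$. This covers the large random placements of \cite{LLM14} with degrees in $[D/b,bD]$, for which the inner sum is $\rho$ up to fluctuations of order $d^{-1/2}$.

The parameters $\rho,\tau,b$ and $0<\lmin\le\lbar\le\lmax$ are fixed. Asymptotic notation refers to $d\to\infty$, uniformly in the popularities and the scheme. The lower bounds hold for every $n$. The upper bound requires $n\ge n_0(d)$.

It is convenient to give each server a Poisson clock of rate $1$, whose rings make it idle. We also give each request an independent uniform ordering of the servers, and let it take the first idle holder.

\begin{lemma}\label{lem:basic}
Drive two systems $Y,Y'$ by the same clocks, requests and orderings, and let $\Delta$ be the number of servers on which they differ. A ring removes the difference at its server, if there is one. A request for a content with the same holders in both systems preserves the relation $Y\le Y'$. It does not increase $\Delta$, and it decreases $\Delta$ by one if it is lost in exactly one system.
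\end{lemma}

\begin{proof}
The claim on rings is clear. Let $s$ be the first holder that is idle in at least one system. If it is idle in both, both take it. Otherwise one system takes it, which removes the difference at $s$, and the other takes at most one other server. If $Y\le Y'$, this other system is $Y$.
\end{proof}

\section{A Lower Bound on the Loss Rate of Adaptive Schemes}\label{sec:lower}

In this section, we compare the servers with independent two-state chains. We use the comparison to bound the probability of a shortage that develops too quickly for a copy to arrive. We then optimize the bound over all placements.

\subsection{Comparison with Independent Two-State Markov Chains}

Given a placement $N$ and weights $a_c\ge0$, define
\[
\theta_s=\sum_{c\in s}a_c,\qquad q_s=\frac1{1+\theta_s},\qquad z_c=\sum_{s\in N(c)}q_s .
\]
Let the $W_s$ be independent stationary chains that go from idle ($1$) to busy ($0$) at rate $\theta_s$, and back at rate $1$. Then $\EE W_s=q_s$. The variance of $W(N(c))$ is at most $z_c$, and $\sum_ca_cz_c=\sum_sq_s\theta_s\le m$. The Cauchy--Schwarz inequality therefore gives
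\begin{equation}\label{eq:fluct}
\sum_c a_c\,\EE|W(N(c))-z_c|\le\sum_ca_c\sqrt{z_c}\le\Big(m\sum_ca_c\Big)^{1/2}.
\end{equation}

Let $Y$ be any process in which busy servers become idle at rate $1$, and an idle server $s$ is taken at a rate $r_s$ determined by the past. We couple it with $W$ server by server. When $Y_s=W_s$, they jump together at the smaller of their two rates, and the faster one jumps alone at the remaining rate. When $Y_s\ne W_s$, they jump separately. Let $\Delta^+$ count the servers with $Y_s>W_s$, and $\Delta^-$ those with $Y_s<W_s$.

\begin{lemma}\label{lem:drift}
(a) Suppose that, for some sets $N_t(c)$ and some $\zeta\ge0$, every idle server satisfies
\[
r_s\ge\sum_{c:\,s\in N_t(c)}u_c-\zeta,\qquad u_c=\min\Big(a_c,\frac{\lambda_c}{Y(N_t(c))}\Big).
\]
Then the drift of $\Delta^+$ is at most
\[
-\Delta^++\sum_c\big(a_cW(N(c))-\lambda_c\big)^++\sum_ca_c|N_t(c)\triangle N(c)|+\zeta m .
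\]
(b) If $Y$ is the system with the fixed placement $N$, the drift of $\Delta^-$ is at most $-\Delta^-+\sum_c\big(\lambda_c-a_cW(N(c))\big)^+$.
\end{lemma}

\begin{proof}
(a) A server counted in $\Delta^+$ leaves it at rate $1+r_s$. Only a server idle in both processes can enter, and it does so at rate
\[
(\theta_s-r_s)^+\le\zeta+\sum_{c:\,s\in N_t(c)}(a_c-u_c)+\sum_{c:\,s\in N(c)\setminus N_t(c)}a_c .
\]
Let $U_c$ servers of $N_t(c)$ be idle in both processes, and $V_c$ in $Y$ only. Grouping terms by content, the drift is at most
\[
-\Delta^++\zeta m+\sum_ca_c|N(c)\setminus N_t(c)|+\sum_c\big(a_cU_c-u_c(U_c+V_c)\big).
\]
The last summand is nonpositive if $u_c=a_c$, and equals $a_cU_c-\lambda_c$ otherwise. It remains to use $U_c\le W(N(c))+|N_t(c)\setminus N(c)|$.

(b) A server leaves $\Delta^-$ at rate $1+\theta_s$, and a server idle in both processes enters at rate $(r_s-\theta_s)^+$. Let $V_c'$ servers of $N(c)$ be idle in $W$ only. Since $U_c\le Y(N(c))$, content $c$ contributes at most $(\lambda_c-a_cU_c)^+-a_cV_c'\le(\lambda_c-a_c(U_c+V'_c))^+$.
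\end{proof}

\subsection{Losses that Cannot Be Anticipated}

Fix a horizon $\sigma>0$. For a two-state chain with rates $y$ and $1$, put $g=g(y)=\int_0^\sigma e^{-(1+y)t}dt$. The chain is busy at time $\sigma$ with probability $yg$ if it starts idle, and with probability $1-g\ge yg$ if it starts busy. The stationary mean of minus the logarithm of this probability is
\[
f(y)=\frac1{1+y}\ln\frac1{yg}+\frac y{1+y}\ln\frac1{1-g}.
\]
Since $g(\theta)=\alpha_\sigma$, we have $f(\theta)=I_\sigma$. Let $L_c=\sum_{s\in N(c)}f(\theta_s)$.

\begin{proposition}\label{prop:window}
Fix $\sigma<\tau$ and constants $B,J>0$. Condition on the past at some instant, and let $N$ be the placement at that instant. Suppose that there are weights $a_c>0$ of sum $A$, and a probability vector $(w_c)$, such that
\[
a_c\le\frac Bd,\quad A\ge\frac m{Bd},\quad\sum_c(a_cz_c-\lambda_c)^+\le Bmd^{-1/3},\quad w_c\le\frac{Ba_c}A,\quad\sum_cw_cL_c\le JD .
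\]
Then, under any scheme, the expected number of losses in the next $\ln d+\tau$ time units is at least $ne^{-(J+o(1))D}$.
\end{proposition}

\begin{proof}
Call the instant $0$ and let $T=\ln d$. Note that $\theta_s\le B$. Couple $Y$ with $W$ on $[0,T]$, and let $\mathcal F$ be their joint history.

\emph{Step 1: removing the scheme after time $T$.} Let $N^+(c)$ consist of $N_T(c)$ and the servers on which a copy of $c$ is in progress at time $T$. For $t\in[T,T+\tau)$, rule (R1) gives $N_t(c)\subset N^+(c)$. By (R2), each server then lacks at most two of the contents that it has in $N^+$: one not yet arrived, and one deleted.

Let $\widehat Y$ be the Markov chain started from $Y(T)$ in which busy servers become idle at rate $1$, and an idle server $s$ is taken at rate
\[
\widehat r_s=\Big(\sum_{c:\,s\in N^+(c)}\min\Big(a_c,\frac{\lambda_c}{\widehat Y(N^+(c))}\Big)-\frac{2B}d\Big)^+ .
\]
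Whenever $Y\le\widehat Y$, a server idle in $Y$ is taken in $Y$ at rate at least $\widehat r_s$. Hence the two can be coupled so that $Y\le\widehat Y$ on $[T,T+\sigma]$, whatever the scheme does.

The rates $\widehat r_s$ are nonincreasing in $\widehat Y$, so this chain is monotone. Harris's theorem \cite{Harris} states that a monotone continuous-time chain on a finite partially ordered set, which jumps only between comparable states, preserves positive correlations. In particular, from a deterministic state, decreasing events at any given time are positively correlated. Writing $\widehat p_s=\PP(\widehat Y_s(T+\sigma)=0\mid\mathcal F)$, we obtain for every $\mathcal F$-measurable set $U$ of servers
\begin{equation}\label{eq:harris}
\PP\big(Y_s(T+\sigma)=0\text{ for all }s\in U\mid\mathcal F\big)\ge\prod_{s\in U}\widehat p_s .
\end{equation}

\emph{Step 2: estimating the factors.} Apply Lemma~\ref{lem:drift}(a) to $Y$ on $[0,T]$, and then to $\widehat Y$ on $[T,T+\sigma]$ with the sets $N^+(c)$ and $\zeta=2B/d$. By (R2), the placements involved differ from $N$ in $O(m\ln d)$ replicas. With \eqref{eq:fluct} and the hypotheses, the expected drift is at most $-\EE\Delta^++O(md^{-1/3})$. As $e^{-T}=1/d$, we get $\EE\Delta^+(T+\sigma)=O(md^{-1/3})$.

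Let $p_s=\PP(W_s(T+\sigma)=0\mid\mathcal F)$. Then $\sum_s\EE(p_s-\widehat p_s)^+\le\EE\Delta^+(T+\sigma)$. Call $s$ \emph{good} if $\widehat p_s\ge(1-d^{-1/6})p_s$, and \emph{bad} otherwise. A bad server has $p_s-\widehat p_s\ge d^{-1/6}\theta_sg(B)$, so
\[
\EE\sum_{s\text{ bad}}\theta_s=O(md^{-1/6}).
\]

\emph{Step 3: choosing a content.} Let $G_c$ be the set of good servers in $N(c)$. Put $j_c=|N^+(c)\setminus G_c|$ and $R_c=\sum_{s\in G_c}\ln(1/\widehat p_s)$. We have
\[
\sum_ca_cD_c=\sum_s\theta_s\le Bm,\qquad\sum_ca_cj_c\le\sum_{s\text{ bad}}\theta_s+O\Big(\frac{m\ln d}d\Big).
\]
Draw $c$ from $w$, independently of everything else. Then $\EE D_c=O(d)$ and $\EE j_c=O(d^{5/6})$. Since $W$ is stationary, $\EE\ln(1/p_s)=f(\theta_s)$, and so $\EE R_c\le JD+O(d^{5/6})$.

By Markov's inequality, $R_c$ is at most $1+d^{-1/20}$ times this last bound with probability at least $d^{-1/20}/2$. Also $\PP(j_c>d^{9/10})+\PP(D_c>d^2)=O(d^{-1/15})$. For large $d$, with probability at least $d^{-1/20}/4$, we therefore have
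\begin{equation}\label{eq:event}
R_c\le(J+o(1))D,\qquad j_c\le d^{9/10},\qquad D_c\le d^2 .
\end{equation}

\emph{Step 4: forcing a loss.} By \eqref{eq:harris}, all of $G_c$ is busy at time $T+\sigma$ with conditional probability at least $e^{-R_c}$. Suppose further that, in the next $d^{-2}$ time units, no clock of $N^+(c)$ rings and $j_c+1$ requests for $c$ arrive. Under \eqref{eq:event}, this has conditional probability at least $e^{-O(d^{9/10}\ln d)}$. For large $d$ the interval ends before $T+\tau$, so at most $j_c$ of these requests are served.

Thus the probabilities $P_c$ that $c$ suffers a loss in $[0,T+\tau]$ satisfy $\sum_cw_cP_c\ge e^{-(J+o(1))D}$. The claim follows because $w_c\le B^3/m$.
\end{proof}

\subsection{Optimizing over the Placements}

A scheme might try to profit from lightly loaded servers, whose states are easier to predict. The next inequality will limit this profit. Let $H(y)=y(1+y)f(y)$, extended continuously by $H(0)=0$.

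\begin{lemma}\label{lem:concave}
For every $\sigma>0$, the function $v\mapsto H(\sqrt v)$ is concave. Consequently, there is $\beta\ge0$ such that
\begin{equation}\label{eq:parabola}
H(y)\le\frac{I_\sigma}\rho\,y^2-\beta(y-\theta)\qquad\text{for all }y\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Concavity amounts to $H'-yH''\ge0$. The quantities $\mu=-g'/g$ and $\mu_2=g''/g$ are the first two moments of the density proportional to $e^{-(1+y)t}$ on $[0,\sigma]$. Integration by parts gives $(1+y)\mu\le1$ and $(1+y)\mu_2\le2\mu$. Put $k=g/(1-g)$. Since $(1+y)g\le1$, we have $yk\le1$. Differentiating $H=-y\ln(yg)-y^2\ln(1-g)$ yields
\[
H'-yH''=-\ln(yg)-y\mu+y^2(\mu_2-\mu^2)+y^2k\,(3\mu-y\mu_2-yk\mu^2).
\]
Now $y\mu_2+yk\mu^2\le\mu\frac{2y+1}{1+y}\le2\mu$, so the last term is at least $y^2g\mu$. Using $\mu_2\ge\mu^2$ and $-\ln(yg)\ge1-yg$, we find
\[
H'-yH''\ge(1-yg)(1-y\mu)\ge0 .
\]
Let $\beta_0\ge H(0)=0$ be the value at $v=0$ of the tangent at $v=\theta^2$. Then $H(y)\le H(\theta)y^2/\theta^2+\beta_0(1-y^2/\theta^2)$. Since $H(\theta)/\theta^2=I_\sigma/\rho$ and $1-y^2/\theta^2\le2(1-y/\theta)$, we can take $\beta=2\beta_0/\theta$.
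\end{proof}

\begin{theorem}\label{th:lower}
In the model of Section~\ref{sec:model}, every scheme satisfies
\[
\gamma\ge e^{-(\xi I_\tau+o(1))D}
\]
with $\xi=\lmax/\lbar$. Every balanced scheme satisfies it with $\xi=1$.
\end{theorem}

\begin{proof}
Fix $\sigma<\tau$ and $\varepsilon>0$. Cut time into windows of length $\ln d+\tau$, and let $N$ be the placement at the start of a window. We check the hypotheses of Proposition~\ref{prop:window} with $J=\xi I_\sigma+O(\varepsilon)$ and with $B$ independent of $N$, $d$ and $n$.

\emph{Arbitrary placements.} By Brouwer's theorem on the cube $[0,\lmax/(\varepsilon d)]^n$, there are weights such that
\[
a_c=\frac{\lambda_c}{z_c+\varepsilon d}\qquad\text{for all }c .
\]
They satisfy $a_cz_c\le\lambda_c$. Since $\sum_cz_c\le nD$, Jensen's inequality gives $A\ge n\lmin/(D+\varepsilon d)$. We take $w_c=a_c/A$, so only the last hypothesis remains.

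A server holds at most $d$ contents, so $\theta_s^2\le d\sum_{c\in s}a_c^2$. Hence
\[
\sum_sq_s\theta_s^2\le d\sum_ca_c^2z_c\le d\lmax A .
\]
Also $\sum_sq_s\theta_s=\sum_ca_cz_c=\rho m-\varepsilon dA$ and $q_s=1-q_s\theta_s$, which give
\[
\sum_sq_s(\theta_s-\theta)=-(1+\theta)\varepsilon dA .
\]
Finally $\sum_ca_cL_c=\sum_sq_sH(\theta_s)$. By \eqref{eq:parabola} and $d/\rho=D/\lbar$,
\[
\sum_cw_cL_c\le\frac{\lmax}{\lbar}I_\sigma D+\beta(1+\theta)\varepsilon d .
\]

\emph{Balanced placements.} Take $a_c=\lambda_c/((1-\rho)D_c)$, which is of exact order $1/d$, and $w_c=1/n$. Condition \eqref{eq:balanced} gives $\sum_s|\theta_s-\theta|=O(md^{-1/3})$. As $|q_s-(1-\rho)|\le|\theta_s-\theta|$,
\begin{equation}\label{eq:residual}
\sum_c|a_cz_c-\lambda_c|\le\sum_s\theta_s|\theta_s-\theta|,
\end{equation}
and this is $O(md^{-1/3})$. Server $s$ holds at most $d\min(1,C\theta_s)$ contents, for a constant $C$. The function $\min(1,Cy)f(y)$ is bounded on $(0,B]$, continuous at $\theta$, and at most $f(\theta)$ there. Hence $\frac1n\sum_cL_c\le(I_\sigma+o(1))D$.

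We now sum Proposition~\ref{prop:window} over the windows. For a balanced scheme, it applies to each late window with probability at least $1/2$. This factor and the window length are absorbed in the $o(1)$. Letting $\varepsilon\to0$ and then $\sigma\uparrow\tau$ concludes the proof.
\end{proof}

\subsection{When Copies Are Charged as Losses}

If every copy is fetched from the data center, its load is $\gamma+\kappa$.

\begin{theorem}\label{th:charged}
With $\xi$ as in Theorem~\ref{th:lower}, we have $\gamma+\kappa\ge\rho^{(\xi+o(1))D}$. This holds even if copies are instantaneous and (R2) is dropped.
\end{theorem}

\begin{proof}
Fix $\sigma$ and use windows of length $\ell=\ln d+\sigma+1$. In each window, run a second system from the same state, with the same clocks, requests and orderings, but with the placement frozen. A frozen placement obeys (R1) and (R2) with delay $\sigma+1$. By the previous proof, the second system has at least $ne^{-(\xi I_\sigma+o(1))D}$ expected losses in each late window.

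Consider $\Delta$ plus the number of requests lost in exactly one of the two systems. By Lemma~\ref{lem:basic}, this sum can increase only at a request for a content whose holders have changed in the window, and then by at most $2$. The expected number of such requests is at most $\lmax\ell$ times the expected number of changes in the window. Deletions never exceed copies by more than $md$ in total. Therefore
\[
\gamma+4\lmax\ell\,\kappa\ge\ell^{-1}e^{-(\xi I_\sigma+o(1))D}.
\]
Finally, $I_\sigma\to\ln(1/\rho)$ as $\sigma\to\infty$.
\end{proof}

In particular, for equal popularities or balanced schemes, making $e^{o(D)}$ copies per loss cannot improve the exponent of \cite{LLM14}. This covers static placements and rules that make one copy at each loss.

\section{Designing a Scheme that Anticipates Losses}\label{sec:upper}

We now construct a scheme that attains the exponent $I_\tau$. It leaves almost all replicas in place and lends a few spare servers to contents that look likely to run out.

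\subsection{Alarms and Spare Servers}

Fix a threshold $\alpha\in(\alpha_\tau,1-\rho)$ and set
\[
D_0=\lfloor D\rfloor-1,\qquad h=(\ln d)^{-1/4},\qquad M=\lceil d/\sqrt{\ln d}\,\rceil .
\]
Call a probability \emph{negligible} if it is $e^{-\omega(d)}$. We have $M=o(D)$, and yet the probability that a Poisson variable of mean $\lmax$ reaches $M$ is negligible, being at most $\lmax^M/M!$.

We assume that $d$ divides $n$; otherwise we add fewer than $d$ dummy contents with no requests. On $nD_0/d$ \emph{base} servers, install a uniformly random placement $N$ with $d$ contents per server and $D_0$ replicas per content. It is never modified. The other servers are \emph{spare} and start empty. For large $n$ there are at least $n/(2d)$ of them, and they form a fraction $O(1/d)$ of all servers.

The scheme simulates a \emph{shadow} of the base servers, which behaves as if the spare servers did not exist. The shadow starts in the real state. If a real request takes a base server that is idle in the shadow, the shadow takes the same one. Otherwise the shadow takes a uniform one among its own idle holders, if it has any. A server busy in both systems is freed in both at once, and a server busy only in the shadow is freed at rate $1$.

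By induction, a server idle in the shadow is really idle. The shadow's choices are therefore uniform, and it has exactly the law of the system with fixed placement $N$. Let $Z_c(t)$ be the number of available replicas of $c$ in the shadow.

At each time $t_i=ih$, every content with $Z_c(t_i)\le\alpha D_0$ raises an \emph{alarm}. The scheme handles the alarms in turn:
\begin{enumerate}
\item it selects $M$ spare servers that are \emph{free}, meaning idle, empty and with no copy in progress, and it ignores the alarm if there are too few;
\item it orders a copy of $c$ on each of them;
\item it deletes these copies at time $t_i+\tau+h$.
\end{enumerate}
Rules (R1) and (R2) hold. Each content has $D_0$ permanent replicas to copy from, and only $O(M/h)=o(D)$ copies in progress at any time.

\subsection{Accuracy of the Alarms}

\begin{lemma}\label{lem:alarm}
Let $c$ be a uniformly random content and $n\ge n_0(d)$. Uniformly in $t\ge d^2$ and $u\in[\tau,\tau+h]$,
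\begin{align}
\PP(Z_c(t)\le\alpha D_0)&\le e^{-(\KL(\alpha\|1-\rho)-o(1))D},\label{eq:false}\\
\PP(Z_c(t)>\alpha D_0,\ Z_c(t+u)=0)&\le\rho^De^{-(\KL(\alpha\|\alpha_\tau)-o(1))D}.\label{eq:miss}
\end{align}
Moreover, the probability that more than $nd^{-6}$ contents $c'$ have $Z_{c'}(t)\le\alpha D_0$ is negligible.
\end{lemma}

\begin{proof}
All probabilities include the choice of $N$. Let $Y$ be the system with fixed placement $N$.

\emph{Step 1: removing the distant past and the content itself.} Let $Y'$ be the same system restarted with all servers idle at time $t-d^2$. Let $Y''$ be $Y'$ with the requests for $c$ suppressed. By Lemma~\ref{lem:basic}, $Y\le Y'\le Y''$. At times $t$ and $t+u$, the expected fraction of servers on which $Y$ and $Y'$ differ is at most $e^{-d^2}$. So they differ on $N(c)$ with negligible probability.

The number of differences between $Y'$ and $Y''$ grows only at requests for $c$, by at most one, and each difference is removed at rate $1$. Comparison with an infinite-server queue shows that it is dominated by a Poisson variable of mean $\lmax$. Up to a negligible event, $Y$ and $Y''$ thus differ on at most $M$ servers of $N(c)$ at each of the two times.

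\emph{Step 2: independence.} Consider sequences of $k$ requests at decreasing times in $[t-d^2,t+u]$, in which the first content shares a server with $c$ and each later content shares a server with the previous one. Their expected number is at most $(\lmax dD_0(d^2+u))^k/k!$, which tends to $0$ as $k\to\infty$, uniformly in $n$. If there is no such sequence, the states of $N(c)$ in $Y'$ and $Y''$ can be computed from the ball of radius $2k+2$ around $c$ in the server--content graph.

For fixed $k$ and $d$, this ball is a tree with probability tending to $1$ as $n\to\infty$. By symmetry its contents are a uniform sample without replacement, so their popularities are asymptotically independent and identically distributed. In $Y''$, the $D_0$ branches of the tree do not interact. Choose $k$ large and then $n_0(d)$ large. The joint law of the pairs
\[
\big(Y''_s(t),Y''_s(t+u)\big),\qquad s\in N(c),
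\]
is then within total variation distance $e^{-d^2}$ of $\nu^{\otimes D_0}$, for some law $\nu$ on $\{0,1\}^2$.

\emph{Step 3: identifying $\nu$.} Take $a_{c'}=\lambda_{c'}/((1-\rho)D_0)$ for every content $c'$. The contents of a base server are a uniform $d$-subset, so $\EE|\theta_s-\theta|=O(d^{-1/2})$. Add the two parts of Lemma~\ref{lem:drift}, with $N_t=N$ and $\zeta=0$, and use \eqref{eq:fluct} and \eqref{eq:residual}. This shows that, after time $d^2$, the processes $Y$ and $W$ differ on an expected fraction $O(d^{-1/2})$ of the base servers.

A uniform server $s$ of $N(c)$ is a uniform base server. By Step~1, $Y''_s\ne Y_s$ with probability at most $\lmax/D_0+e^{-d^2}$ at each of the two times. Since $h\to0$, it follows that $\nu$ converges, as $d\to\infty$, to the law $\nu_*$ at times $0$ and $\tau$ of the stationary chain with rates $\theta$ and $1$. All four atoms of $\nu_*$ are positive, so $\nu^{\otimes D_0}\le e^{o(D)}\nu_*^{\otimes D_0}$.

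\emph{Step 4: the estimates.} Up to negligible events, the event in \eqref{eq:false} implies that at most $\alpha D_0+M$ first coordinates are idle. Under $\nu_*$ each is idle with probability $1-\rho>\alpha$, and Chernoff's bound gives \eqref{eq:false}.

Likewise, the event in \eqref{eq:miss} implies that some $D_0-M$ servers of $N(c)$ are all busy in $Y''$ at the second time, and that at least $\alpha D_0-M$ of them are idle at the first. There are $\binom{D_0}M=e^{o(D)}$ choices of these servers. Under $\nu_*^{\otimes D_0}$, they are all busy at the second time with probability $\rho^{D_0-M}$. Given this, by reversibility, they are independently idle at the first time with probability $g(\theta)=\alpha_\tau<\alpha$, where $g$ is taken with horizon $\tau$. Chernoff's bound gives \eqref{eq:miss}.

For the last claim, let $F$ be the fraction of contents with at most $\alpha D_0$ available replicas in $Y'(t)$. By \eqref{eq:false} and $Y\le Y'$, its mean is exponentially small in $d$. The argument of Step~2, applied to two independent uniform contents, shows that its variance tends to $0$ as $n\to\infty$. Hence $\PP(F>d^{-6}/2)\le e^{-d^2}$ for large $n$. Passing from $Y'$ to $Y$ affects at most $d$ contents per differing server. By Step~1 and Markov's inequality, it affects more than $nd^{-6}/2$ contents with negligible probability.
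\end{proof}

\subsection{Performance of the Scheme}

\begin{theorem}\label{th:upper}
Fix $\alpha\in(\alpha_\tau,1-\rho)$. In the model of Section~\ref{sec:model}, for large $d$ and $n\ge n_0(d)$, the scheme above is balanced and satisfies
\[
\gamma\le\rho^De^{-(\KL(\alpha\|\alpha_\tau)-o(1))D},\qquad\kappa\le e^{-(\KL(\alpha\|1-\rho)-o(1))D}.
\]
\end{theorem}

\begin{proof}
The bound on $\kappa$ is \eqref{eq:false} multiplied by $M/h$.

We next show that the probability of ignoring any alarm at a time $t_i\ge3d^2$ is negligible. A spare server that is not free either received an order in the last $d^2+\tau+h$ time units, or has been empty and busy for the last $d^2$. By Lemma~\ref{lem:alarm} and a union bound, up to a negligible event, servers of the first kind number at most $O(d^2/h)\,Mnd^{-6}=o(n/d)$. This count includes all those requested at $t_i$. The expected number of the second kind is at most $me^{-d^2}$, so it exceeds $n/(4d)$ with negligible probability. Outside these events, enough free servers remain.

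Now take a late time $t$, and let $i$ be such that $t-t_i\in[\tau,\tau+h)$. If a uniform content $c$ is really unavailable at time $t$, then $Z_c(t)=0$ and one of the following holds:
\begin{itemize}
\item $c$ raised no alarm at $t_i$, which is the event in \eqref{eq:miss};
\item its alarm was ignored, which is negligible;
\item its $M$ spare servers are all busy.
\end{itemize}
In the third case, these servers were idle at time $t_i+\tau$ and hold only $c$. So $M$ requests for $c$ have arrived in less than $h\le1$ time units, which is negligible too. The loss rate per content at time $t$ is at most $\lmax$ times the sum of the three probabilities. This proves the bound on $\gamma$.

Finally, every content has $D_0+O(M)=(1+o(1))D$ replicas at all times, so all terms in \eqref{eq:balanced} are bounded. Spare servers are a fraction $O(1/d)$ of all servers. By \eqref{eq:false}, the base servers holding a content with spare copies are an exponentially small fraction in expectation. The other terms equal $(1-\rho)|\theta_s-\theta|$, with $\theta_s$ as in Step~3 above. The left side of \eqref{eq:balanced} thus has mean $O(d^{-1/2})$, and Markov's inequality shows that the scheme is balanced.
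\end{proof}

Letting $\alpha\uparrow1-\rho$ and comparing with Theorem~\ref{th:lower} gives the exact exponent.

\begin{corollary}
In the model of Section~\ref{sec:model}, let $d\to\infty$ with $n\ge n_0(d)$. The infimum of the loss rate over balanced schemes is $e^{-(I_\tau+o(1))D}$, with $I_\tau$ given by \eqref{eq:I}. If the popularities are equal, the same holds for the infimum over all schemes.
\end{corollary}

\section{Conclusion}

Under uniform random matching with background copying, adaptive replication can beat the static replication of \cite{LLM14} by a factor exponential in the storage. For equal popularities, and for balanced schemes with bounded popularities, the largest possible gain in the exponent under (R1) and (R2) is $\KL(1-\rho\|\alpha_\tau)$. It decays quickly once the copying time exceeds $1-\rho$, and it is lost if copies are charged to the data center.

Some questions remain open. For unbalanced schemes with unequal popularities, our bounds differ by the factor $\lmax/\lbar$ in the exponent. We have not shown that the copy rate in Theorem~\ref{th:upper} is the smallest possible. Our results do not cover unbounded Zipf popularities, and they do not quantify the gain at moderate storage sizes.

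\end{document}
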